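\documentclass[article]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,times,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}

\title{Framed Coded Caching for Symmetric Broadcast Channels: A Short Achievability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cache-aided delivery is studied over a finite-alphabet, state-symmetric broadcast channel that is degraded in every state. The state is redrawn independently in each of $B$ blocks and is known causally at all terminals. Saeedi Bidokhti, Wigger, Yener, and El Gamal used variable-rate joint cache-channel coding to achieve a family of rate-memory pairs with decoding latency factor $1/2$. A simpler proof of this achievability result is given. It sends ordinary XOR-messages of fixed length and restarts about every $\sqrt B$ blocks. It needs no cache-dependent subcodebooks, no queues, and no separate time-sharing step, and it holds for arbitrary coherence times as $B\to\infty$. The same error bound also verifies the original block-by-block scheme when the coherence time grows faster than $\log B$. That scheme needs some condition of this kind.
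\end{abstract}

\section{Introduction}

In coded caching \cite{MN14}, one XOR serves several receivers, because each of them has stored all terms but one. When the XOR crosses a noisy broadcast channel (BC), the weakest of these receivers limits its rate. For static channels, the joint cache-channel codes of \cite{SWT,SWY} ease this limitation by letting the channel decoder use the cache, as in Tuncel coding \cite{Tuncel}. For fading channels, \cite{Ghorbel,Destounis} schedule receivers according to the current state, and \cite{RMM} treats states that only the receivers know.

This note concerns the main theorem of Saeedi Bidokhti, Wigger, Yener, and El Gamal \cite[Theorem~1]{SWYE}. On a finite-alphabet, state-symmetric BC that is degraded in each state, their \emph{state-adaptive coded caching} achieves the envelope of the pairs $(R_t,\M_t)$ in \eqref{eq:Rt} with decoding latency factor $1/2$. That is, the average bit is decoded halfway through the transmission. Their proof, the only one we know of, has three stages. First, a variant of Tuncel coding serves the $t+1$ strongest receivers of each block at different, state-dependent rates. Second, an ergodic argument shows that the resulting random service empties a system of queues. Third, time/memory-sharing yields the envelope.

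We reach the same rates, cache sizes, and latency factor without these stages. Group the $B$ blocks into about $\sqrt B$ \emph{frames} of equal length. A frame is long enough for symmetry to make all receivers of an XOR equally strong, so a plain multicast code of fixed rate loses nothing. The frames are also numerous, and each delivers the same number of bits, so the latency factor is $1/2$. The proof consists of one counting identity, one random-coding bound, and one arithmetic sum.

The closest earlier construction is the \emph{ergodic coded caching} baseline in \cite[Section~IV-B]{SWYE}. It codes over the whole transmission, and is stated there to achieve the same rates with latency factor $1$. Our scheme is essentially that baseline, restarted in every frame and analyzed in full. The observation we add is that restarting already gives the latency of the theorem. The tools are classical: the placement and XOR-messages of \cite{MN14}, Shannon's threshold bound \cite{Shannon}, which we rederive, and coded time sharing \cite[Chapter~4]{EK}. For a single user, Caire and Shamai \cite{CS} similarly replaced the variable-rate codes of \cite{GV} by one fixed-rate code.

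Section~\ref{sec:scheme} contains the whole achievability proof. Since \cite[Theorem~1]{SWYE} is worded in terms of a particular scheme, Section~\ref{sec:comparison} also proves the claim for that scheme, under a growth condition on the coherence time.

\section{Problem Definition}\label{sec:model}

The model is that of \cite{SWYE}. A transmitter serves the receivers $\K=\{1,\ldots,K\}$ over a BC with finite input, output, and state alphabets. Given the states, the BC is memoryless, and receiver~$k$ has channel law $p_k(y|x,s)$. In each state, the $K$ channels can be ordered by stochastic degradation. The BC is \emph{state-symmetric}: every permutation $\nu$ of $\K$ has an associated permutation $\pi_\nu$ of the states such that
\begin{equation}\label{eq:sym}
\begin{aligned}
p_S(s)&=p_S(\pi_\nu(s)),\\
p_k(y|x,s)&=p_{\nu(k)}(y|x,\pi_\nu(s))
\end{aligned}
\end{equation}
for all $k,s,x,y$. An input law is \emph{symmetric} if $p_{X|S}(\cdot|s)=p_{X|S}(\cdot|\pi_\nu(s))$ for all $s$ and all these $\pi_\nu$.

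The $n=BT_s$ channel uses form $B$ blocks of length $T_s$. Each block has one state, which all terminals learn when the block starts. These states are i.i.d.\ with law $p_S$.

The library holds $D$ independent files of $nR^{(n)}$ uniform bits each. In the \emph{placement phase}, each receiver stores $n\M^{(n)}$ bits computed from the library. The demands $\mathbf d=(d_1,\ldots,d_K)$ are then announced. In the \emph{delivery phase}, each input is a function of the library, $\mathbf d$, and the states so far. After block $b$, receiver~$k$ outputs estimates of $m_{k,b}\geq0$ further uncached bits of file $d_k$. For this it may use $\mathbf d$, its cache, and all states and outputs it has seen.

Let $P_{\mathrm e}^{(n)}$ be the probability, maximized over $\mathbf d$, that some receiver does not end up with its file. The average delay per delivered bit, as a fraction of $n$, is
\begin{equation}\label{eq:rho}
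\rho^{(n)}:=\max_{\mathbf d}\frac1K\sum_{k=1}^K\sum_{b=1}^B
\frac{\E[m_{k,b}]}{n\big(R^{(n)}-\M^{(n)}/D\big)}\cdot\frac bB .
\end{equation}
This is the quantity $\bar L_{\mathrm{bit}}/n$ of \cite{SWYE}.

\begin{definition}\label{def:ach}
A pair $(R,\M)$ with $R>0$ is achieved with decoding latency factor $\bar\rho$ by a sequence of codes if
\[
(R^{(n)},\M^{(n)})\to(R,\M),\quad P_{\mathrm e}^{(n)}\to0,\quad \rho^{(n)}\to\bar\rho .
\]
\end{definition}

Convergence of the rates corresponds to the final step $\epsilon\to0$ in \cite{SWYE}. That paper lets both $T_s$ and $B$ tend to infinity. Section~\ref{sec:scheme} needs only $B\to\infty$.

Logarithms are binary, and $a^+:=\max\{a,0\}$. We use Hoeffding's inequality \cite[Theorem~2]{Hoeffding}: if $V$ is a sum of $j$ independent terms, each at most $h$ in absolute value, then
\begin{equation}\label{eq:hoeffding}
\Pr\big[V\leq\E[V]-a\big]\leq e^{-a^2/(2jh^2)},\qquad a>0.
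\end{equation}

\section{Framed Coded Caching}\label{sec:scheme}

Call a set of receivers \emph{strongest} in state $s$ if every channel outside the set is degraded with respect to every channel inside it. For $t\in\{0,\ldots,K-1\}$, let $G^{t+1}$ be the strongest set of size $t+1$ in state $S$. Ties are broken uniformly at random; see Remark~\ref{rem:ties}. The corner points of \cite{SWYE} are
\begin{equation}\label{eq:Rt}
\begin{aligned}
R_t&:=\frac{t+1}{K-t}\,\max\, I\big(X;Y_1\big|S,\{1\in G^{t+1}\}\big),\\
\M_t&:=\frac tK DR_t,
\end{aligned}
\end{equation}
where the maximum is over symmetric input laws. The mutual information is the mean of $I(X;Y_1|S=s)$ under the law of $S$ given $1\in G^{t+1}$.

Fix a convex combination $(R,\M)=\sum_t\lambda_t(R_t,\M_t)$ with $R>0$. For a set $\A$ of $t+1$ receivers, let $p_\A(x|s)$ be a maximizer in \eqref{eq:Rt}, the same for all sets of this size. For $k\in\A$, define
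\begin{align*}
q(\A|s)&:=\lambda_t\Pr[G^{t+1}=\A\,|\,S=s],\\
r_{k,\A}(s)&:=q(\A|s)\,I(X;Y_k|S=s),\quad X\sim p_\A(\cdot|s).
\end{align*}
Thus $q(\cdot|s)$ is a probability law on the nonempty subsets of $\K$.

By symmetry, replacing $(k,\A,s)$ with $(\nu(k),\nu(\A),\pi_\nu(s))$ preserves the probability of the state, the property of being strongest, and the mutual information. Hence $\Pr[1\in G^{t+1}]=(t+1)/K$, and $\E[r_{k,\A}(S)]$ has one value $r_t$ for all pairs $k\in\A$ with $|\A|=t+1$. Summing over the sets of this size that contain receiver~$1$ gives
\[
\binom{K-1}{t}r_t=\lambda_t\cdot\frac{t+1}{K}\cdot\frac{K-t}{t+1}R_t,
\]
or equivalently
\begin{equation}\label{eq:identity}
\binom Kt r_t=\lambda_tR_t .
\end{equation}

Let $L:=\lfloor\sqrt B\rfloor$ and $\epsilon:=L^{-1/4}$. Form $F:=\lfloor B/L\rfloor$ consecutive frames of $L$ blocks, and ignore the remaining blocks. A frame has $N:=LT_s$ channel uses.

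\smallskip
\noindent\underline{\textit{Placement Phase:}}
File $d$ consists of one packet $W_{d,f,\J}$ for each frame $f$ and each set $\J\subsetneq\K$. A packet with $|\J|=t$ has
\[
\ell_t:=\lfloor N(r_t-2\epsilon)^+\rfloor
\]
bits and is stored by the receivers in $\J$.

\smallskip
\noindent\underline{\textit{Delivery Phase:}}
In frame $f$, each nonempty set $\A\subseteq\K$ is sent the message
\begin{equation}\label{eq:xor}
U_\A:=\bigoplus_{k\in\A}W_{d_k,f,\A\setminus\{k\}} .
\end{equation}
Receiver $k\in\A$ has stored every term except its own. So once it knows $U_\A$ for all $\A\ni k$, it has all frame-$f$ packets of its file.

The channel code is a random table with independent entries, shared by all terminals. For each position $i\in\{1,\ldots,N\}$ and each state $s$, the table holds
\begin{itemize}
\item a set $G_i(s)\sim q(\cdot|s)$, and
\item a letter $C_i(s,\A,u)\sim p_\A(\cdot|s)$ for each $\A$ and each string $u$ of the length of $U_\A$.
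\end{itemize}
At position $i$ of a frame, the transmitter sees the state $S_i$, looks up $G_i:=G_i(S_i)$, and sends $C_i(S_i,G_i,U_{G_i})$. At the end of the frame, receiver $k\in\A$ estimates $U_\A$ by a string $u$ that maximizes
\begin{equation}\label{eq:score}
\Lambda(u):=\prod_{i\colon G_i=\A}
\frac{p_k\big(Y_{k,i}\big|C_i(S_i,\A,u),S_i\big)}
{\sum_x p_\A(x|S_i)\,p_k(Y_{k,i}|x,S_i)} .
\end{equation}
The denominators are positive almost surely.

\smallskip
\textit{Performance Analysis:}
Since $FL/B\to1$, we have $F\ell_t/n\to r_t$. Each receiver lies in a fraction $t/K$ of the sets of size $t$. So, by \eqref{eq:identity},
\begin{equation}\label{eq:rates}
\begin{aligned}
R^{(n)}&=\sum_t\binom Kt\frac{F\ell_t}{n}\;\to\;R,\\
\M^{(n)}&=D\sum_t\frac tK\binom Kt\frac{F\ell_t}{n}\;\to\;\M .
\end{aligned}
\end{equation}
After each frame, every receiver outputs exactly a fraction $1/F$ of its uncached bits. Therefore
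\begin{equation}\label{eq:latency}
\rho^{(n)}=\frac1F\sum_{f=1}^F\frac{fL}{B}=\frac{(F+1)L}{2B}\;\to\;\frac12 .
\end{equation}

It remains to bound the error probability. Fix the files, the demands, a frame, and a pair $k\in\A$ with $|\A|=t+1$. Assume $\ell_t>0$, since otherwise there is nothing to decode. Put $\gamma:=2^{N(r_t-\epsilon)}$. An error requires that $\Lambda(u)\geq\gamma$ for some $u\neq U_\A$, or that $\Lambda(U_\A)<\gamma$.

For $u\neq U_\A$, the letters $C_i(s,\A,u)$ are not sent in this frame. They are thus independent of its states, sets $G_i$, and outputs. Given these, the factors in \eqref{eq:score} are independent with mean $1$, so $\E[\Lambda(u)]=1$. By Markov's inequality and the union bound, the first event has probability at most $2^{\ell_t}/\gamma\leq2^{-N\epsilon}$.

For the second event, write $\log\Lambda(U_\A)=\sum_{i=1}^NZ_i$. Here $Z_i$ is the logarithm of the factor at position $i$ if $G_i=\A$, and $Z_i=0$ otherwise. By the definition of mutual information,
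\[
\E[Z_i\,|\,S_i=s]=r_{k,\A}(s),
\]
so the sum has mean $Nr_t$. The alphabets are finite, and the factors of $\Lambda(U_\A)$ are almost surely nonzero. Hence $|Z_i|\leq c$ almost surely, for a constant $c>0$ that depends only on the channel and the input laws. Grouping the $Z_i$ by blocks gives $L$ independent terms, each at most $cT_s$ in absolute value. Apply \eqref{eq:hoeffding} with $a=N\epsilon$. Together, the two events have probability at most
\begin{equation}\label{eq:error}
2^{-N\epsilon}+e^{-L\epsilon^2/(2c^2)} .
\end{equation}

Now average over the files, and sum over the $D^K$ demands, the at most $B$ frames, and the $K2^{K-1}$ pairs $k\in\A$. The mean of $P_{\mathrm e}^{(n)}$ over the table is at most
\begin{equation}\label{eq:union}
D^KK2^{K-1}B\Big(2^{-N\epsilon}+e^{-L\epsilon^2/(2c^2)}\Big).
\end{equation}
This tends to $0$, because $N\epsilon\geq L\epsilon^2=\sqrt L$ and $B<(L+1)^2$. Some fixed table does at least as well as the mean, and \eqref{eq:rates} and \eqref{eq:latency} hold for every table. We have proved the following.

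\begin{theorem}\label{thm:main}
Consider the finite-alphabet, state-symmetric, degraded BC of Section~\ref{sec:model}. Every convex combination $(R,\M)$ of
\[
\{(R_t,\M_t)\colon t=0,1,\ldots,K-1\}
\]
with $R>0$, and in particular every such pair on the upper convex envelope, is achieved by deterministic codes with decoding latency factor $\bar\rho=\frac12$. This holds as $B\to\infty$, for any sequence of coherence times $T_s\geq1$.
\end{theorem}

\begin{remark}\label{rem:ties}
No rule for ties is specified in \cite{SWYE}, but the analysis there requires that $I(X;Y_k|S,\{k\in G^{t+1}\})$ be the same for all $k$. Take any rule with this property, multiply by $\Pr[k\in G^{t+1}]$, and sum over $k$. By data processing, $t+1$ times the common value equals the expected sum of the $t+1$ largest of the numbers $I(X;Y_k|S=s)$. So all such rules, including ours, give the same $R_t$.
\end{remark}

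\begin{remark}
The frames can be much shorter. The proof works whenever $L=o(B)$ and $\log B=o(L)$. With $\epsilon:=((\log B)/L)^{1/4}$, we have $\epsilon\to0$ and $L\epsilon^2/\log B\to\infty$, so \eqref{eq:union} still vanishes.
\end{remark}

\section{Comparison to State-Adaptive Coded Caching}\label{sec:comparison}

Table~\ref{tab:comparison} compares our scheme with the two schemes of \cite{SWYE} that have the same rates. The state-adaptive scheme keeps one advantage that $\bar\rho$ does not measure: it decodes each block on its own. We now verify the claim of \cite{SWYE} for that scheme too. Its rates and its channel coding errors are covered by \eqref{eq:identity} and \eqref{eq:error}. The remaining step is the queue argument outlined in \cite{SWYE}, which Theorem~\ref{thm:main} avoids.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
 & State-adaptive & Ergodic & Framed\\ \hline\hline
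Message lengths & vary with state & fixed & fixed\\ \hline
Channel decoder uses cache & yes & no & no\\ \hline
Randomly served queues & yes & no & no\\ \hline
Blocks per decoding step & $1$ & $B$ & $L$\\ \hline
Latency factor $\bar\rho$ & $1/2$ & $1$ & $1/2$\\ \hline
\end{tabular}
\caption{Three schemes with the same rate-memory pairs.}
\label{tab:comparison}
\end{table}

Let $B\to\infty$ with $\log B=o(T_s)$, and put
\[
\epsilon:=\big((\log B)/T_s\big)^{1/4},\qquad \delta:=2\epsilon+T_s^{-1}+B^{-1/4}.
\]

\noindent\underline{\textit{Placement Phase:}}
File $d$ consists of one queue $Q_{d,\J}$ for each $\J\subsetneq\K$. This queue has $\lfloor n(r_{|\J|}-\delta)^+\rfloor$ bits and is stored by the receivers in $\J$. As in \eqref{eq:rates}, the rates tend to $(R,\M)$.

\smallskip
\noindent\underline{\textit{Delivery Phase:}}
In a block with state $s$, for each pair $k\in\A$, read the next
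\[
\mu_{k,\A}(s):=\lfloor T_s(r_{k,\A}(s)-2\epsilon)^+\rfloor
\]
bits of $Q_{d_k,\A\setminus\{k\}}$. Each pair has its own reading position, and an exhausted queue supplies zeros. Let $U_\A$ be the XOR of these strings over $k\in\A$, padded with zeros to equal length. Send these messages as in Section~\ref{sec:scheme}, using a fresh table with $T_s$ positions. Receiver~$k$ maximizes \eqref{eq:score} over the $2^{\mu_{k,\A}(s)}$ strings obtained by varying its own term of the XOR; it has stored the other terms.

For a single $t$ and a state without ties, $q(\cdot|s)$ is concentrated on one set. The encoder and the maximum-likelihood decoder are then those of \cite{SWYE}, up to the vanishing rate margins. In the other cases, the sets $G_i$ perform the time sharing within each block.

\smallskip
\textit{Performance Analysis:}
Condition on the files and on all states. In a block with state $s$, the $T_s$ variables $Z_i$ are then independent with mean $r_{k,\A}(s)$. So the proof of \eqref{eq:error}, with $\gamma:=2^{T_s(r_{k,\A}(s)-\epsilon)}$, gives \eqref{eq:error} and \eqref{eq:union} with $T_s$ in place of both $N$ and $L$. The resulting bound on decoding errors vanishes, because $T_s\epsilon^2/\log B\to\infty$. Fix tables that meet it.

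For each pair $k\in\A$, the values $\mu_{k,\A}$ in the $B$ blocks are i.i.d., lie in $[0,cT_s]$, and have mean at least $T_s(r_t-2\epsilon)-1$, where $t=|\A|-1$. By \eqref{eq:hoeffding} with $a=nB^{-1/4}$, the queue is read to its end except with probability at most $e^{-\sqrt B/(2c^2)}$. Hence $P_{\mathrm e}^{(n)}\to0$.

Finally, let $\bar r:=\sum_t\binom{K-1}{t}r_t=R-\M/D>0$. Since $\mu_{k,\A}(s)\leq T_sr_{k,\A}(s)$, the differences $T_s\bar r-\E[m_{k,b}]$ are nonnegative. Their sum over $b$ is $o(n)$, because all $n\bar r-o(n)$ uncached bits are read with probability tending to $1$. Thus
\[
\sum_{b=1}^B\E[m_{k,b}]\,\frac bB=T_s\bar r\,\frac{B+1}{2}-o(n),
\]
and \eqref{eq:rho} tends to $\frac12$. This proves the following.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, state-adaptive coded caching, with time sharing within each block, achieves the same pairs with $\bar\rho=\frac12$ whenever $B\to\infty$ and $\log B=o(T_s)$, for example when $T_s=B$.
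\end{proposition}

\begin{remark}
The relative growth of $T_s$ and $B$ is left open in \cite{SWYE}, but the state-adaptive scheme needs some restriction on it. Take a single state, let $t=K-1$, and give every receiver a binary erasure channel with erasure probability $\frac12$. If $B2^{-T_s}\to\infty$, then with probability tending to $1$, some block that carries new bits for receiver~$1$ is completely erased. A decoder that sees only this block and its cache gets those bits wrong with probability at least $\frac12$. Theorem~\ref{thm:main} holds in this regime as well.
\end{remark}

\end{document}
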